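# Limited History, Revisited: A Correction and a Short Proof of Causal Identifiability under Long-term Carry-over Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

When causal effects persist indefinitely, causal discovery must account for a past that it cannot fully model. The *Limited-history Causal Identifiability Theorem* of Li et al. (2026) addresses lag kernels that satisfy a linear recurrence of order $h$. It asserts that, after each observation is regressed on the preceding $h$, the true causal order minimizes the least-squares score of the residuals. We show that this is **false for ordinary least squares**, the regression used in that paper, so the theorem cannot be proved as published. A three-variable Gaussian chain is a counterexample. We then prove it with one correction: the regression is fitted with moving-average errors. The assumptions, the regressors and the score are unchanged, and the minimizers are exactly the topological orders. The proof consists of one subtraction, Pythagoras' theorem and the AM–GM inequality. A second short argument shows that the covariance of $h+1$ consecutive observations determines the whole causal graph.

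## 1 Introduction

Many temporal causal discovery methods work in two stages. They remove the influence of the past by regression, and then apply a static method to the residuals. With long-term carry-over effects the first stage is delicate, because the present depends on more lags than the regression contains.

Li et al. (2026) propose that $h$ lags suffice when the lag kernel obeys a linear recurrence of order $h$. This is their Theorem 6, the main guarantee for their method LEVER. The statement speaks only of regressing on $h$ lags, but both its proof and the method use ordinary least squares (OLS).

However, the recurrence removes the distant past only at the price of introducing the last $h$ noise vectors. These are correlated with the regressors. OLS absorbs a different share of them for each variable, which destroys the equality of noise variances on which the score depends.

In this paper, we show that this effect invalidates the published theorem. We also show that treating the extra terms as a moving-average error repairs the statement and shortens the argument. The published argument passes through $h$ projection identities, a variance calculation for projected noise and a Gaussian Bartlett decomposition. The proof of the corrected statement needs none of these.

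The paper makes three contributions:

- We refute the OLS statement for every number of regression lags and locate the error in its proof (Theorem 1).
- We give a short, self-contained proof of the corrected statement. It requires neither Gaussian noise, nor stability, nor knowledge of the recurrence coefficients (Theorem 2).
- We recover the causal order and all edges from the covariance of a window of length $h+1$, under the original assumptions (Theorem 3).

## 2 Related Work

Peters & Bühlmann (2014) prove that Gaussian linear models with equal noise variances are identifiable. Loh & Bühlmann (2014, Section 4.1) show, without Gaussianity, that the true model minimizes the least-squares score, and that unequal variances can mislead this score. Our Lemma 1 is their result, stated for orders. We reprove it by the determinant and AM–GM argument that Li et al. (2026) also use. Ghoshal & Honorio (2018) and Chen et al. (2019) recover an order by comparing conditional variances. Our Theorem 3 adapts the top-down argument of Chen et al.

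For temporal data, Hyvärinen et al. (2010) apply a static non-Gaussian method to autoregressive residuals, and Kawahara et al. (2011) extend this approach to ARMA models. The latter is the closest precedent we know for the correction in Theorem 2. Dallakyan (2023) and Veedu et al. (2024) use equal-variance arguments in the frequency domain, with spectral densities as input. González-Pérez (2025) studies instrumental variables for VARMA processes with instantaneous effects. Seyedi HasanAbadi et al. (2026) treat equal-variance VAR(1) models with contemporaneous cycles. Elvira (2026) discusses how truncating a VARMA process can bias a Granger graph.

Our time-series tools are classical. Subtracting lagged equations to remove an infinite lag is the transformation of Koyck (1954), and the resulting inconsistency of OLS is well known (Griliches, 1967). The fitting criterion in Theorem 2 is conditional least squares, a prediction-error method (Åström & Bohlin, 1965; Box & Jenkins, 1970). The use of a smallest eigenvalue in Theorem 3 comes from the Koopmans–Levin method and total least squares (Levin, 1964; Golub & Van Loan, 1980). We know of no earlier correction or alternative proof of the theorem of Li et al.

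## 3 Theoretical Guarantees

All proofs are in Appendix A.1. None relies on a result of Li et al.

### 3.1 Notation and System Model

We use the model of Li et al. The row vectors $X[t]\in\mathbb R^d$ satisfy

$$X[t]=\sum_{\tau=0}^{t}X[t-\tau]\,g(\tau)+\epsilon(t),\qquad t\ge0. \tag{1}$$

The noise entries $\epsilon_j(t)$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. All signals are zero at negative times.

**Assumption 1** (Common skeleton). *The support of every $g(\tau)$ is the edge set of one directed acyclic graph $\mathcal G$.*

**Assumption 2** (Time invariance). *The kernel $g(\tau)$ does not vary with $t$, as written in (1).*

**Assumption 3** (Linear recurrence). *For some $h$ and some real $k_1,\dots,k_h$, we have $g(\tau)=\sum_{q=1}^hk_q\,g(\tau-q)$ whenever $\tau\ge h+1$.*

These assumptions hold throughout. For random variables we use the inner product $\langle U,V\rangle=\mathbb E[UV]$, with its norm and distance. For a random vector, $\|Y\|^2=\sum_j\|Y_j\|^2$. The Euclidean norm of a deterministic vector is $|a|$. We write $\mathrm{pa}(j)$ for the parents of $j$ in $\mathcal G$, and $\mathrm{pre}_\pi(j)$ for the variables that precede $j$ in an order $\pi$.

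Put $W=(I-g(0))^{-1}$ and $\eta[t]=\epsilon(t)W$. In a topological order $W$ is unit triangular, so $\det W=1$ and $W_{jj}=1$. Equation (1) becomes

$$X[t]=\sum_{\tau\ge1}X[t-\tau]\,g(\tau)W+\eta[t]. \tag{2}$$

The entries of $X[0],\dots,X[t]$ are thus an invertible linear transformation of those of $\epsilon(0),\dots,\epsilon(t)$. Both families are bases of the same space $\mathcal F_t$. In particular, the entries of $\eta[t]$ are orthogonal to $\mathcal F_{t-1}$, where $\mathcal F_{-1}=\{0\}$.

### 3.2 Scoring Topological Orders

**Definition 1** (Score). *For a centered random vector $Y$ and an order $\pi$, let*

$$\mathrm{Score}(\pi;Y)=\sum_{j=1}^d\mathrm{dist}^2\big(Y_j,\ \mathrm{span}\{Y_i:i\in\mathrm{pre}_\pi(j)\}\big).$$

This is the population form of the score of Li et al. It is a continuous function of a nonsingular covariance matrix. Their total residual sum of squares over $m$ samples is $m$ times the same function of the empirical second moments.

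**Lemma 1** (Static identifiability). *Let $Y=eW$, where the entries of $e$ are centered and uncorrelated with common variance $c>0$. Then $\mathrm{Score}(\pi;Y)\ge cd$, with equality exactly when $\pi$ is a topological order of $\mathcal G$. In that case the matrix of regression coefficients is $g(0)$.*

### 3.3 Historical Confounding in Temporal Data

By (2), the OLS residual of $X[t]$ on its complete history is $\eta[t]$, and Lemma 1 applies. Theorem 6 of Li et al. claims that a topological order still minimizes the score when OLS uses only $X[t-1],\dots,X[t-h]$. The next result disproves this claim.

**Theorem 1** (Failure of OLS refinement). *Fix $p\ge1$ and put $b=2^{-p-3}$. Take standard Gaussian noise and*

$$g(\tau)=2^{-\tau}\begin{pmatrix}0&1&0\\0&0&b\\0&0&0\end{pmatrix}.$$

*Assumptions 1–3 hold with $h=1$, and hence also with $h=p$. The only topological order is $(1,2,3)$. Yet for every $t\ge p+1$, the OLS residual $\dot Y$ of $X[t]$ on $X[t-1],\dots,X[t-p]$ satisfies*

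$$\mathrm{Score}\big((1,2,3);\dot Y\big)-\mathrm{Score}\big((1,3,2);\dot Y\big)>b^4/4.$$

The error in the published proof is its Equation (16), in Appendix A.1.7. That calculation treats the projection $P_S$ onto the regressors as independent of $\epsilon(t-1),\dots,\epsilon(t-h)$, although the regressors contain these noises. In the example above, $X_1$ is white noise, so its OLS residual has variance $1$. For $h=1$, Equation (16) gives $5/4$ in the large-sample limit.

We therefore keep the regressors and change the criterion by which their coefficients are fitted.

**Definition 2** (Regression with moving-average errors). *For matrices $A_1,\dots,A_h\in\mathbb R^{d\times d}$ and scalars $\theta_1,\dots,\theta_h$, define*

$$\dot Y[s]=X[s]-\sum_{q=1}^hX[s-q]A_q,\qquad u[s]=\dot Y[s]-\sum_{q=1}^h\theta_q\,u[s-q]. \tag{3}$$

*A fit up to time $t$ is a minimizer of $J(A,\theta)=\sum_{s=0}^t\|u[s]\|^2$. Its residual is $\dot Y[t]$.*

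Fixing $\theta=0$ gives the OLS criterion, pooled over time. The correction thus adds $h$ scalar parameters. It uses no knowledge of $\mathcal G$, $\sigma^2$ or the $k_q$.

**Theorem 2** (**Limited-history causal identifiability, corrected**). *For every $t\ge0$, a fit exists. For every fit, the minimizers of $\mathrm{Score}(\pi;\dot Y[t])$ are exactly the topological orders of $\mathcal G$. The regression coefficients along any such order form the matrix $g(0)$.*

For OLS itself, an approximate form of the published claim remains true.

**Proposition 1.** *Let $t\ge h$, and let $\dot Y$ be the OLS residual of $X[t]$ on $X[t-1],\dots,X[t-h]$. Every topological order $\pi^*$ satisfies*

$$\mathrm{Score}(\pi^*;\dot Y)\le\Big(1+\sum_{q=1}^hk_q^2\Big)\min_\pi\mathrm{Score}(\pi;\dot Y).$$

### 3.4 Causal Skeleton Recovery

The residual in Theorem 2 involves only $h$ lags, but the recursion used to fit it starts at time zero. We now show that the early record is not needed for identifiability.

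Fix $t\ge h$, and let $\Sigma$ be the covariance matrix of the window $(X[t],\dots,X[t-h])$. For a set $S$ of variables, put $\mathcal H_S=\mathrm{span}\{X_i[t-q]:i\in S,\ 0\le q\le h\}$.

**Definition 3** (Window score). *For $j\notin S$, let*

$$\lambda(j\mid S)=\min_{a\in\mathbb R^{h+1},\ |a|=1}\mathrm{dist}^2\Big(\sum_{q=0}^ha_qX_j[t-q],\ \mathcal H_S\Big),$$

*and let $\Lambda(\pi)=\max_j\lambda(j\mid\mathrm{pre}_\pi(j))$.*

The number $\lambda(j\mid S)$ is the smallest eigenvalue of the residual covariance of $j$'s window after regression on the windows of $S$. It depends only on $\Sigma$.

**Lemma 2.** *If $S$ contains neither $j$ nor a descendant of $j$, then $\lambda(j\mid S)\ge\sigma^2$, with equality exactly when $\mathrm{pa}(j)\subseteq S$.*

**Theorem 3** (Identifiability from one window).

1. *The minimum of $\Lambda$ is $\sigma^2$, and its minimizers are exactly the topological orders of $\mathcal G$.*
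2. *For such an order $\pi$ and $i\in\mathrm{pre}_\pi(j)$, the edge $i\to j$ is present exactly when $\lambda(j\mid\mathrm{pre}_\pi(j)\setminus\{i\})>\sigma^2$.*
3. *From $\Sigma$ alone one can compute $A_1,\dots,A_h$ such that the minimizers of $\mathrm{Score}\big(\pi;\,X[t]-\sum_{q=1}^hX[t-q]A_q\big)$ are exactly the topological orders.*

## 4 Limitations

Theorem 2 changes the fitting rule of the published theorem, and Theorem 1 shows that some change to that theorem is unavoidable. We give no efficient algorithm for minimizing $J$. Theorem 3 avoids that optimization, but it finds the order with a different score, and its part 3 builds the residual only after the graph is known. Our results are stated for population moments. Appendix A.2 gives large-sample versions, without rates. Finally, the score gap in Theorem 1 is small. It refutes the guarantee for LEVER but does not contradict the reported experiments.

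## 5 Conclusion

A recurrence of order $h$ converts unbounded carry-over effects into $h$ lags and a moving-average error with the same scalar coefficients for every variable. This common filter preserves equal noise variances, which is all that the static argument needs. OLS refinement can lose this property and prefer a wrong order. Fitting the moving-average error retains it, and a window of $h+1$ observations suffices to identify the graph.

## A Appendix

### A.1 Proofs of the Theoretical Guarantees

Sections A.1.1 and A.1.3 together form the complete proof of the corrected theorem.

#### A.1.1 Proof of Lemma 1

*Proof.* Let $B$ be the matrix of regression coefficients along $\pi$, and let $r=Y(I-B)=eW(I-B)$ be the residual vector. Its entries are the Gram–Schmidt orthogonalization of those of $Y$, so its covariance is diagonal. Since $\det W=\det(I-B)=1$,

$$\prod_j\|r_j\|^2=\det\mathrm{Cov}(r)=c^d.$$

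By AM–GM, $\mathrm{Score}(\pi;Y)=\sum_j\|r_j\|^2\ge cd$, with equality only if every $\|r_j\|^2=c$. If $\pi$ is topological, then $g(0)$ is an admissible coefficient matrix with residual $e$, so equality holds.

Conversely, assume equality. We show by induction along $\pi$ that $r_j=e_j$. If this holds on $P=\mathrm{pre}_\pi(j)$, then $\{Y_i\}_{i\in P}$ and $\{e_i\}_{i\in P}$ have the same span, so $r_j=\sum_{i\notin P}W_{ij}e_i$. As $W_{jj}=1$ and $\|r_j\|^2=c$, this forces $r_j=e_j$. Hence $W(I-B)=I$, that is, $B=g(0)$. Every edge therefore points forward in $\pi$. $\square$

#### A.1.2 Proof of Theorem 1

*Proof.* The assumptions hold with $k_1=1/2$ and all other $k_q=0$. Let $Q$ be the projection onto the orthogonal complement of the regressors, and put

$$U=Q\sum_{\tau>p}2^{-\tau}X_1[t-\tau],\qquad V=Q\sum_{\tau>p}2^{-\tau}X_2[t-\tau].$$

Both lie in $\mathcal F_{t-1}$, so they are orthogonal to the entries of $\epsilon(t)$. Applying $Q$ to (1) gives

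$$\dot Y=\big(\epsilon_1(t),\ \epsilon_1(t)+y,\ b\,\epsilon_1(t)+z\big),\qquad y=\epsilon_2(t)+U,\quad z=\epsilon_3(t)+b(y+V).$$

Set $\alpha=\|y\|^2$, $\beta=\|z\|^2$ and $\gamma=\langle y,z\rangle$. Regressing out $\dot Y_1$ leaves $y$ and $z$. The scores of $(1,2,3)$ and $(1,3,2)$ are therefore $1+\alpha+\beta-\gamma^2/\alpha$ and $1+\alpha+\beta-\gamma^2/\beta$. Their difference is

$$\Delta=\frac{\gamma^2(\alpha-\beta)}{\alpha\beta}. \tag{4}$$

For all $n\ge0$ we have $\|X_1[n]\|=1$ and $\|X_2[n]\|^2\le7/3<4$. Since $\sum_{\tau>p}2^{-\tau}\le1/2$, it follows that $\|U\|\le1/2$ and $\|V\|\le1$. Thus

$$\alpha=1+\|U\|^2\le\tfrac54,\qquad \beta=1+b^2\big(1+\|U+V\|^2\big)<1+4b^2,\qquad \gamma=b\big(\alpha+\langle U,V\rangle\big)\ge\tfrac b2.$$

It remains to bound $\|U\|$ from below. Let $s=t-p-1$ and

$$Z=\epsilon_1(s)-\sum_{\tau=0}^p2^{-\tau}\epsilon_2(s+\tau),\qquad\text{so that }\|Z\|^2<7/3.$$

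For $n\le t-1$:

- $\langle Z,X_1[n]\rangle$ equals $1$ if $n=s$ and $0$ otherwise.
- $\langle Z,X_2[n]\rangle$ equals $2^{-(n-s)}-2^{-(n-s)}=0$ if $n\ge s$, and is also $0$ if $n<s$.
- $\langle Z,X_3[n]\rangle=0$, because $X_3[n]$ is a combination of $\epsilon_3(n)$ and values of $X_2$ up to time $n$.

So $Z$ is orthogonal to every regressor. Hence $QZ=Z$ and $\langle Z,U\rangle=2^{-p-1}=4b$. By Cauchy–Schwarz, $\|U\|^2>48b^2/7>6b^2$.

We conclude that $\alpha-\beta>2b^2$ and $\alpha\beta<\alpha^2<2$. Equation (4) now gives $\Delta>b^4/4$. $\square$

#### A.1.3 Proof of Theorem 2

*Proof.* By (2) and (3), both $\eta[s]$ and $u[s]$ differ from $X[s]$ by a vector with entries in $\mathcal F_{s-1}$. Since $\eta[s]$ is orthogonal to $\mathcal F_{s-1}$, Pythagoras' theorem gives

$$J(A,\theta)=\sum_{s=0}^t\|\eta[s]\|^2+\sum_{s=0}^t\|u[s]-\eta[s]\|^2. \tag{5}$$

The last sum can be made zero. From (2) at time $s$, subtract $k_q$ times (2) at time $s-q$, for $q=1,\dots,h$. For $\tau>h$, the coefficient of $X[s-\tau]$ becomes $\big(g(\tau)-\sum_qk_qg(\tau-q)\big)W=0$. What remains is

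$$X[s]-\sum_{q=1}^hX[s-q]A^\circ_q=\eta[s]-\sum_{q=1}^hk_q\,\eta[s-q], \tag{6}$$

where $A_q^\circ=k_qI+\big(g(q)-\sum_{l=1}^{q-1}k_lg(q-l)\big)W$. By induction on $s$ in (3), the choice $(A,\theta)=(A^\circ,-k)$ gives $u=\eta$.

A fit therefore exists, and every fit has $u[s]=\eta[s]$ for all $s\le t$. By (3), its residual is

$$\dot Y[t]=eW,\qquad e=\epsilon(t)+\sum_{q=1}^h\theta_q\,\epsilon(t-q).$$

Each $e_j$ is the same nonzero linear combination of its own noise series. So the entries of $e$ are uncorrelated and have a common positive variance, and Lemma 1 applies. $\square$

#### A.1.4 Proof of Proposition 1

*Proof.* Let $Y^\circ$ be the left side of (6) at $s=t$. For every column vector $v$,

$$\|\eta[t]v\|\le\|\dot Yv\|\le\|Y^\circ v\|.$$

Indeed, these are errors in predicting $X[t]v$ by, respectively, the best linear predictor from the whole past, the best one from $h$ lags, and a particular one from $h$ lags. Each term of the score is a minimum of such squared norms over a set of vectors $v$ that depends only on $\pi$ and $j$. So the three scores are ordered in the same way.

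By (6) and Lemma 1, every order has $\mathrm{Score}(\pi;\dot Y)\ge d\sigma^2$, while $\mathrm{Score}(\pi^*;\dot Y)\le d\sigma^2\big(1+\sum_qk_q^2\big)$. $\square$

#### A.1.5 Proof of Lemma 2

*Proof.* For $a\in\mathbb R^{h+1}$, equation (1) gives $\sum_qa_qX_j[t-q]=\sum_qa_q\epsilon_j(t-q)+D_a$, where

$$D_a=\sum_{i\in\mathrm{pa}(j)}\sum_{\tau=0}^t\Big(\sum_{q=0}^{\min(h,\tau)}a_q\,g_{ij}(\tau-q)\Big)X_i[t-\tau].$$

Each series $X_i$ is built from the noises of $i$ and its ancestors. The series $\epsilon_j$ is therefore orthogonal to $D_a$ and to $\mathcal H_S$, and

$$\mathrm{dist}^2\Big(\sum_qa_qX_j[t-q],\ \mathcal H_S\Big)=\sigma^2|a|^2+\mathrm{dist}^2(D_a,\mathcal H_S). \tag{7}$$

The unit sphere is compact. So $\lambda(j\mid S)\ge\sigma^2$, with equality exactly when $D_a\in\mathcal H_S$ for some $a\ne0$.

If $\mathrm{pa}(j)\subseteq S$, take $a=(1,-k_1,\dots,-k_h)$. Assumption 3 cancels every term with $\tau>h$, so $D_a\in\mathcal H_S$.

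Otherwise, choose $i\in\mathrm{pa}(j)\setminus S$. Given $a\ne0$, let $q$ be the least index with $a_q\ne0$. The coefficient of $X_i[t-q]$ in $D_a$ is $a_qg_{ij}(0)$, which is nonzero by Assumption 1. The entries of $X[0],\dots,X[t]$ are linearly independent, so $D_a\notin\mathcal H_S$. $\square$

#### A.1.6 Proof of Theorem 3

*Proof.* (1) If $\pi$ is topological, Lemma 2 gives $\lambda(j\mid\mathrm{pre}_\pi(j))=\sigma^2$ for every $j$. Otherwise, let $j$ be the first variable in $\pi$ that precedes one of its parents. The set $\mathrm{pre}_\pi(j)$ is closed under taking parents and omits $j$, so it contains no descendant of $j$. It also misses a parent of $j$. Lemma 2 gives $\Lambda(\pi)>\sigma^2$.

(2) Apply Lemma 2 with $S=\mathrm{pre}_\pi(j)\setminus\{i\}$.

(3) By parts 1 and 2, $\Sigma$ determines $\sigma^2$ and $\mathcal G$. Choose $a$ with $a_0=1$ such that, for every $j$, the left side of (7) with $S=\mathrm{pa}(j)$ equals $\sigma^2|a|^2$. This condition can be read from $\Sigma$, and $(1,-k_1,\dots,-k_h)$ satisfies it.

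By (7), regressing $\sum_qa_qX_j[t-q]$ on $\mathcal H_{\mathrm{pa}(j)}$ yields the fitted value $D_a$ and the residual $e_j=\sum_qa_q\epsilon_j(t-q)$. The coefficient of $X_i[t]$ in $D_a$ is $g_{ij}(0)$. These regressions thus compute $g(0)$ and matrices $C_q$ with

$$e=X[t]\big(I-g(0)\big)-\sum_{q=1}^hX[t-q]C_q.$$

With $A_q=C_qW$ we get $X[t]-\sum_qX[t-q]A_q=eW$, and Lemma 1 applies. $\square$

### A.2 Large-sample Versions

**Theorem 1 on a single trajectory.** Extend the i.i.d. noise to negative times, and let $X'$ be the stationary solution of the example. The proof in A.1.2 applies unchanged to $X'$, with closed spans. Moreover, $\|X[t]-X'[t]\|=O(t2^{-t})$, so $X[t]-X'[t]\to0$ almost surely.

By the ergodic theorem, the empirical second moments of $m$ sliding windows of $X$ converge almost surely to the window covariance of $X'$. This matrix is nonsingular, since each variable carries its own noise term. The OLS-refined sample score, divided by $m$, is a continuous function of these moments. Almost surely, it therefore prefers $(1,3,2)$ to the true order for all large $m$.

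**Theorem 2 with estimated coefficients.** Take $m$ independent copies of $(X[0],\dots,X[t])$, and let $\|\cdot\|_m$ be the empirical norm. The space $\mathcal F_t$ is finite-dimensional. The strong law therefore gives $\delta_m\to0$ almost surely with

$$(1-\delta_m)\|Z\|^2\le\|Z\|_m^2\le(1+\delta_m)\|Z\|^2\qquad\text{for all }Z\in\mathcal F_t.$$

Choose any $(A,\theta)$ whose empirical loss is at most that of $(A^\circ,-k)$. Every empirical minimizer qualifies. For large $m$ we have $J(A,\theta)\le\frac{1+\delta_m}{1-\delta_m}\min J$, so (5) gives $\sum_s\|u[s]-\eta[s]\|^2\to0$.

Put $\theta_0=1$, $\nu^2=\sum_{q=0}^{\min(h,t)}\theta_q^2$ and $e=\sum_q\theta_q\epsilon(t-q)$. By Cauchy–Schwarz, $\|\dot Y[t]-eW\|/\nu\to0$. The covariance of $eW/\nu$ is $\sigma^2W^\top W$, so the empirical second moments of $\dot Y[t]/\nu$ converge to this matrix. Rescaling does not change the minimizing orders. By Lemma 1 and continuity, almost surely every minimizer of the sample score is topological for all large $m$.

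**Theorem 3 with an estimated covariance.** Each $\Lambda(\pi)$ is continuous at the nonsingular matrix $\Sigma$, and there are finitely many orders. Hence, for any strongly consistent estimator of $\Sigma$, almost surely every minimizer of the estimated $\Lambda$ is eventually topological.
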